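# Logarithmic or Polynomial Regret? The Role of the Action Set in Low-Rank Continuum Armed Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Chen, Wainwright and Zhao model the reward of an action $a$ under a covariate $x$ as $a^\top\Theta x$, with $\Theta$ of low rank, and bound the regret on the Euclidean ball. We show that the room for improving their bound depends sharply on the shape of the action set. Our results concern local minimax regret as $T\to\infty$, with standard Gaussian covariates, Gaussian noise and rank at least two.

With one covariate per round, the regret on the Euclidean ball has exact order $\sqrt T(\log T)^{-1/4}$. Yet on an open dense set of smooth, positively curved convex bodies, it has order $\log T$ at every such $\Theta$. We also classify the $\ell_p$ balls, $1<p<\infty$, for almost every $\Theta$. Regret is logarithmic unless $p\in\{2,\frac43,\frac65,\dots\}$. At these exponents it is polynomial below an explicit rank threshold. With one covariate per round, that threshold comes from the Alexander–Hirschowitz theorem and has two sporadic exceptions. Finally, when several covariates share an action, hardness at all matrices of corank one characterizes centered ellipsoids among smooth, positively curved bodies in dimension at least three.

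## 1 Introduction

A retailer who adjusts prices to market conditions generates varied data without running any experiment. If these data identify the reward model, learning is almost free. Otherwise the retailer must take actions believed to be suboptimal.

Cai et al. study such decisions through the mean reward $a^\top\Theta x$, where $\Theta\in\mathbb R^{d_a\times d_x}$ has small rank $d$. For Gaussian covariates and the Euclidean unit ball, their Hi-CCAB algorithm has time-averaged regret $O(T^{-2/15})$. They leave the improvement of this bound open.

Low rank appears to rule out free learning. The optimal actions form a family with only $d-1$ parameters, while the reward must be learned in $d_a$ directions. However, a family with few parameters can be curved enough to reveal every direction. This leads to our question: *for which action sets and ranks can the regret be made logarithmic?*

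**Contributions.** For Gaussian covariates and noise and rank $d\ge2$, we prove the following about local minimax regret.

1. We classify the $\ell_p$ balls, $1<p<\infty$, as logarithmic or polynomial, for every batch size and almost every $\Theta$ (Theorem 1). The answer depends on whether $p/(p-1)$ is an even integer.
2. We construct arbitrarily small perturbations of any smooth, positively curved body on which *every* $\Theta$ of rank at least two has logarithmic regret. We characterize the opposite extreme through symmetries and ellipsoids (Theorem 2).
3. For incoherent unit rows and nonexceptional $p$, we bound the coefficient of $\log T$ polynomially in the dimensions. With one covariate per round, it diverges exactly as the inverse square of the distance to a hard exponent (Theorem 3).
4. We show that a continuous version of the assortment-pricing action set of Cai et al. has logarithmic regret for almost every $\Theta$ (Proposition 2).

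One policy attains all our upper bounds without knowing the rank or the horizon.

**Literature review.** Without covariates, $\sqrt T$ lower bounds are known for spheres (Rusmevichientong & Tsitsiklis, 2010), $\ell_p$ balls (Banerjee & Gopalan, 2023) and, locally, ellipsoids (Zhang et al., 2025). Yang et al. (2022) obtain nearly minimax $\sqrt T$ rates for low-rank multi-task bandits on the Euclidean ball.

The principle that an informative optimal policy removes the need to explore is established. See Hao et al. (2020), Papini et al. (2021), and Bastani et al. (2021), whose Greedy-First policy motivates our exploration test. Uninformative optimal policies underlie the $\sqrt T$ lower bounds of Broder & Rusmevichientong (2012) and Ziemann & Sandberg (2021). Goldenshluger & Zeevi (2013) prove a logarithmic lower bound with covariates. Our statistical lemmas adapt these ideas. Our main contribution is to decide which alternative holds from the action set and the rank.

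The geometric tools are the theorems of Alexander & Hirschowitz (1995) and Blaschke (1916). Kileel et al. (2019) applied the former to polynomial networks. Even exponents are similarly exceptional for $L^p$ isometries (Rudin, 1976). Our quantitative bound borrows the use of high-order Hermite coefficients from the analysis of neural networks (Oymak & Soltanolkotabi, 2020).

**Roadmap.** Section 2 sets up the problem. Section 3 gives the policy and the theorems, and Section 4 treats assortment and pricing. Proofs of the theorems are in the appendices.

## 2 Problem formulation

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Matrices are vectorized when a quadratic form or operator acts on them. Unless stated otherwise, the constants in $c,C,\lesssim,\asymp$ may depend on everything except time.

**Problem setup.** The action set $\mathcal A\subset\mathbb R^{d_a}$ is compact and spans $\mathbb R^{d_a}$. In round $t$, the learner sees independent covariates $x_{t,1},\dots,x_{t,L}\sim N(0,I_{d_x})$, chooses $a_t\in\mathcal A$, and observes
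$$r_{t,j}=a_t^\top\Theta x_{t,j}+\varepsilon_{t,j},\qquad j=1,\dots,L.$$
The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$. These are the distributional assumptions in Theorem 1 of Cai et al. Their exploration steps may leave $\mathcal A$; we require every action to be feasible.

Throughout, $\Theta$ has rank $d\ge2$. Write $\Theta=UV^\top$ with $V^\top V=I_d$, and put $z=V^\top x$. "Almost every $\Theta$" means every $V$ and Lebesgue-almost every $U$.

Let $h(y)=\max_{a\in\mathcal A}a^\top y$ be the support function. Let $a_\Theta(x)$ be the lexicographically first maximizer at $y=\Theta x$. With $b_t=L^{-1/2}\sum_jx_{t,j}$, the regret is
$$R_T^\pi(\Theta)=\sqrt L\sum_{t=1}^T\mathbb E\big[h(\Theta b_t)-a_t^\top\Theta b_t\big].$$
The local minimax regret is
$$\mathfrak R_T(\Theta,\rho)=\inf_\pi\ \sup\{R_T^\pi(\Theta'):\operatorname{rank}\Theta'=d,\ \|\Theta'-\Theta\|\le\rho\}.$$

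We call $\Theta$ **easy** if $\mathfrak R_T\asymp\log T$ as $T\to\infty$, for every sufficiently small fixed $\rho>0$. We call it **hard** if, in the same sense,
$$\mathfrak R_T\asymp\frac{\sqrt T}{(\log T)^{1/4}}\quad(L=1),\qquad T^{1/3}\lesssim\mathfrak R_T\lesssim\frac{\sqrt T}{(\log T)^{1/4}}\quad(L\ge2).\tag{1}$$

**Example 1 ($\ell_p$ balls).** For $1<p<\infty$, let $B_p=\{a:\|a\|_p\le1\}$ and $q=p/(p-1)$. Then $h(y)=\|y\|_q$. With $\psi(t)=\operatorname{sgn}(t)|t|^{q-1}$ applied coordinatewise,
$$\nabla h=h^{1-q}\psi(y),\qquad\nabla^2h=(q-1)h^{1-q}\big[\operatorname{diag}(|y_i|^{q-2})-h^{-q}\psi(y)\psi(y)^\top\big].\tag{2}$$
The Hessian exists and has rank $d_a-1$ when all $y_i\ne0$.

**Example 2 (Smooth, positively curved bodies).** Let $\mathcal K$ be the class of convex bodies for which, away from the origin, $h$ is $C^2$ with Hessian of rank $d_a-1$. Restricting $h$ to the sphere identifies $\mathcal K$ with an open subset of $C^2(S^{d_a-1})$. We use this topology.

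The information that optimal play gives about a perturbation $\Delta$ is
$$J_\Theta(\Delta):=\frac1L\sum_j\mathbb E\big(a_\Theta(b_t)^\top\Delta x_{t,j}\big)^2=\frac1L\mathbb E\big(a_\Theta(x)^\top\Delta x\big)^2+\frac{L-1}L\mathbb E\|\Delta^\top a_\Theta(x)\|^2.\tag{3}$$
The identity holds because $\sum_jx_{t,j}x_{t,j}^\top-b_tb_t^\top$ is independent of $b_t$ and has mean $(L-1)I$. Call $\Theta$ **rigid** if $J_\Theta$ is positive definite.

**Proposition 1.** *For $L=1$, rigidity fails if and only if some nonzero $W\in\mathbb R^{d_a\times d}$ satisfies*
$$a_\Theta(x)^\top Wz=0\quad\text{almost surely}.\tag{4}$$
*For $L\ge2$, it fails if and only if $w^\top a_\Theta(x)=0$ almost surely for some $w\ne0$. In that case $W=we_1^\top$ satisfies (4).*

*Proof.* The case $L\ge2$ follows from (3). For $L=1$, write $\Delta=WV^\top+\Delta_\perp$ with $\Delta_\perp V=0$. Since $a_\Theta$ depends only on $z$,
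$$J_\Theta(\Delta)=\mathbb E(a_\Theta^\top Wz)^2+\mathbb E\|\Delta_\perp^\top a_\Theta\|^2.$$
Suppose this vanishes with $\Delta\ne0$. Either $W\ne0$ solves (4), or a nonzero column $w$ of $\Delta_\perp$ gives the solution $we_1^\top$. The converse is immediate. ∎

## 3 Algorithm and theoretical results

### 3.1 Description of the learning algorithm

The policy explores only when greedy play looks uninformative. It then explores on the rounds with the largest covariates, because information grows quadratically in the covariate while regret grows linearly.

Fix a basis of $\mathbb R^{d_a}$ contained in $\mathcal A$, and put
$$S_t=\sum_j\|x_{t,j}\|^2,\qquad X_{t,j}=\operatorname{vec}(a_tx_{t,j}^\top),\qquad Q_t=\frac1L\sum_jX_{t,j}X_{t,j}^\top.$$
Let $\eta_k=2^{-k/2}k^{-3/4}$, and define $\tau_k$ by $\mathbb P(S_t>\tau_k)=\eta_k$.

> **Algorithm 1.** Set $\widehat\Theta_1=0$. For epochs $k=1,2,\dots$, of length $2^k$:
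>
> 1. Call the epoch *exploring* if $\lambda_{\min}(J_{\widehat\Theta_k})<k\eta_k$.
> 2. In round $t$, play a uniformly random basis action if the epoch is exploring and $S_t>\tau_k$. Otherwise play $a_{\widehat\Theta_k}(b_t)$.
> 3. Let $\Sigma_k$ be the expectation of $Q_t$ under this rule. Summing over the epoch, set
> $$\widehat\Theta_{k+1}=\widehat\Theta_k+\frac{\Sigma_k^{-1}}{2^kL}\sum_{t,j}\big(r_{t,j}-a_t^\top\widehat\Theta_kx_{t,j}\big)X_{t,j}.$$

Both $J_{\widehat\Theta_k}$ and $\Sigma_k$ are Gaussian integrals determined by quantities the learner knows.

### 3.2 Theoretical results

Algorithm 1 attains every upper bound below.

**Theorem 1 ($\ell_p$ balls).** *Let $\mathcal A=B_p$ with $1<p<\infty$, let $q=p/(p-1)$, and let $2\le d\le\min\{d_a,d_x\}$.*

*(i) If $q$ is not an even integer, every $\Theta$ with pairwise linearly independent rows is easy, for every $L$.*

*(ii) If $q$ is an even integer, consider the condition*
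$$\begin{cases}d\,d_a\le\binom{d+q-1}{q}\ \text{ and }\ (q,d,d_a)\notin\{(4,3,5),(4,5,14)\},&L=1,\\[1mm] d_a\le\binom{d+q-2}{q-1},&L\ge2.\end{cases}\tag{5}$$
*If (5) holds, almost every $\Theta$ of rank $d$ is easy. If it fails, every $\Theta$ of rank $d$ without a zero row is hard.*

**Remark 1 (Lower rank can be harder).** For fixed even $q\ge4$ and large $d_a$, the threshold rank is asymptotic to $(q!\,d_a)^{1/(q-1)}$ when $L=1$. Regret is polynomial *below* that rank. For example, take $p=4/3$ and $d=5$. With $L=1$, almost every matrix is easy for $5\le d_a\le13$ and hard for $d_a\ge14$. With $L\ge2$, the easy range extends to $d_a=35$.

**Theorem 2 (Smooth bodies).** *For $\mathcal A\in\mathcal K$, every $\Theta$ of rank at least two is easy or hard. Moreover:*

*(i) On an open dense subset of $\mathcal K$, all these matrices are easy, for every $L$ and $d_x$.*

*(ii) Let $L=1$. If infinitely many linear maps carry $\mathcal A$ onto itself, all these matrices are hard. The converse holds when $d_x\ge d_a$.*

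*(iii) Let $L\ge2$ and $d_a\ge3$. If $\mathcal A$ is an ellipsoid centered at the origin, every $\Theta$ with $2\le d<d_a$ is hard. Conversely, if $d_x\ge d_a-1$ and every matrix of rank $d_a-1$ is hard, then $\mathcal A$ is such an ellipsoid.*

**Remark 2 (How far the original rate can be improved).** On the Euclidean ball with $L=1$, the optimal local time-averaged rate is $T^{-1/2}(\log T)^{-1/4}$. The logarithmic factor comes from the Gaussian tails. An arbitrarily small $C^2$ perturbation of the ball changes the rate to $T^{-1}\log T$. By Lemma 2 below, both upper bounds are uniform over compact sets of matrices of rank at least two.

The next theorem explains how the order of regret can change discontinuously with $p$.

**Theorem 3 (The coefficient of $\log T$).** *Let $\mathcal A=B_p$. Suppose the rows of $\Theta$ are unit vectors whose pairwise inner products have absolute value at most $\mu<1$. Let $q$ lie in a compact interval $\mathcal I\subset(1,\infty)$, at distance $\epsilon>0$ from the even integers.*

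*(i) With $c,C$ depending only on $\mathcal I$ and $\mu$,*
$$\lambda_{\min}(J_\Theta)\ge\frac{c\,\epsilon^2}{d_a^{2/p}(\log d_a)^{2q+3/2}},$$
*and Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{R_T^\pi(\Theta)}{\log T}\le\frac{C\sigma^2d_xd_a^3(\log d_a)^{2q+3/2}}{\epsilon^2\sqrt L}.$$

*(ii) Let $L=1$, and suppose $\Theta$ is hard at an even exponent $q_0$. There is $c'>0$ such that, for all $q\ne q_0$ sufficiently close to $q_0$ and all $\rho>0$,*
$$\liminf_{T\to\infty}\frac{\mathfrak R_T(\Theta,\rho)}{\log T}\ge\frac{c'}{(q-q_0)^2}.$$

**Remark 3 (Dimensions).** Random unit vectors give matrices with $\mu=1/2$ and rank $O(\log d_a)$. Thus the coefficient is polynomial even for some matrices of very low rank. We do not claim that its dependence on the dimensions is optimal, since Algorithm 1 does not exploit the rank.

**Proof sketch.** We first show that rigid matrices are easy. Under a curvature condition, nonrigid matrices are hard: they have a perturbation that changes the optimal action but is invisible under optimal play. We then solve (4). Singularities of $h$ force $W=0$, while for even $q$ the equation becomes a problem in polynomial interpolation.

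## 4 Assortment-pricing case study

Cai et al. represent a decision by prices and attributes, their squares, and a constant. Letting each variable range over an interval gives
$$\mathcal A_{\rm price}=\{(\xi_1,\xi_1^2,\dots,\xi_K,\xi_K^2,1):\ \xi_i\in[l_i,m_i]\},\qquad l_i<m_i.$$

**Proposition 2.** *On $\mathcal A_{\rm price}$, almost every $\Theta$ of each rank $d\ge2$ is easy, for every $L$.*

With $L=1$, this action set and the Euclidean ball therefore lie on opposite sides of the dichotomy. The proof uses the fact that Gaussian covariates make both interior and boundary prices optimal. It does not cover covariate laws under which the optimal price is always interior.

## 5 Conclusion

For Gaussian covariates and rank at least two, polynomial local regret is exceptional, both among smooth, positively curved bodies and, at generic matrices, among $\ell_p$ balls. The Euclidean ball is one of the exceptions. Our results fix the dimensions as $T$ grows. They do not determine the optimal dependence on dimension, or the exact hard rate for $L\ge2$.

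## References

- J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *Journal of Algebraic Geometry*, 4, 1995.
- D. Banerjee and A. Gopalan. On the minimax regret for linear bandits in a wide variety of action spaces. arXiv:2301.03597, 2023.
- H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67, 2021.
- W. Blaschke. *Kreis und Kugel*. Veit, 1916.
- M. C. Brambilla and G. Ottaviani. On the Alexander–Hirschowitz theorem. *Journal of Pure and Applied Algebra*, 212, 2008.
- J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 60, 2012.
- J. Cai, R. Chen, M. Wainwright, and L. Zhao. High-dimensional continuum armed and high-dimensional contextual bandit: with applications to assortment and pricing. Manuscript. See also arXiv:2309.08634, 2023.
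- A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 3, 2013.
- B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.
- J. Kileel, M. Trager, and J. Bruna. On the expressive power of deep polynomial neural networks. *NeurIPS*, 2019.
- H. Martini, L. Montejano, and D. Oliveros. *Bodies of Constant Width*. Birkhäuser, 2019.
- E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.
- S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 1, 2020.
- M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, and M. Pirotta. Leveraging good representations in linear contextual bandits. *ICML*, 2021.
- W. Rudin. $L^p$-isometries and equimeasurability. *Indiana University Mathematics Journal*, 25, 1976.
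- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35, 2010.
- J. Yang, Q. Lei, J. D. Lee, and S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.
- R. Zhang, H. Hadiji, and R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. arXiv:2502.17175, 2025.
- I. Ziemann and H. Sandberg. On uninformative optimal policies in adaptive LQR with unknown B-matrix. *L4DC*, 2021.

## Appendix A Proof of Theorem 1

Define $\Phi(\Theta)=\mathbb Eh(\Theta x)$ and $G_\Theta=\mathbb E[a_\Theta(x)x^\top]$. The function $\Phi$ is convex, with subgradient $G_\Theta$. Bessel's inequality gives $\|G_\Theta\|\le\max_{\mathcal A}\|a\|$. Since $U^\top\mathcal A$ spans $\mathbb R^d$, it has at least two points, so
$$\Phi(\Theta)=\tfrac12\mathbb E[h(Uz)+h(-Uz)]>0.$$

We use three lemmas, proved in A.1–A.3.

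**Lemma 1.** *Suppose that $\mathcal A\in\mathcal K$, or that $\mathcal A=B_p$ and $\Theta$ has no zero row. Then $\Phi$ has a Lipschitz gradient near $\Theta$.*

If $\nabla\Phi$ is $\beta_0$-Lipschitz within distance $2\rho_0$ of $\Theta$, put $\beta=\max\{\beta_0,\,2\max_{\mathcal A}\|a\|/\rho_0\}$. Then
$$\|G_{\Theta'}-G_{\widehat\Theta}\|\le\beta\|\Theta'-\widehat\Theta\|\quad\text{for }\|\Theta'-\Theta\|\le\rho_0\text{ and all }\widehat\Theta.\tag{6}$$

**Lemma 2.** *Suppose $\Phi$ has a Lipschitz gradient near $\Theta$. Uniformly over all $\Theta'$ in a neighborhood of $\Theta$, Algorithm 1 has regret $O(\sqrt T(\log T)^{-1/4})$. If $\lambda:=\lambda_{\min}(J_\Theta)>0$, its regret there is at most*
$$\frac{4\beta\sigma^2d_ad_x}{\lambda\sqrt L}\log_2T+C.$$

**Lemma 3.** *For every $\rho>0$, we have $\mathfrak R_T(\Theta,\rho)\gtrsim\log T$. Suppose also that $h$ is $C^2$ away from zero, that $\nabla^2h(\Theta x)$ has rank $d_a-1$ almost surely, and that $\Theta$ is not rigid. Then the lower bounds in (1) hold.*

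For even $q$ and $\Theta$ without zero rows, Example 1 verifies the curvature assumptions of Lemma 3. It remains to decide rigidity. Let $u_i$ and $w_i$ be the rows of $U$ and $W$. By (2) and continuity, equation (4) becomes
$$\sum_{i=1}^{d_a}\psi(u_i^\top z)\,w_i^\top z=0\quad\text{for all }z\in\mathbb R^d.\tag{7}$$

*Part (i).* Fix $i$. Choose $z_0\perp u_i$ with $u_j^\top z_0\ne0$ for all $j\ne i$. Such points are dense in $u_i^\perp$. Along $z_0+tu_i$, every term of (7) with $j\ne i$ is analytic near $t=0$. Hence so is
$$\psi(t)\,(w_i^\top z_0+t\,w_i^\top u_i).$$
If this function were nonzero, its leading term would be a multiple of $\operatorname{sgn}(t)|t|^{q-1}$ or $|t|^q$. Neither is a monomial unless $q$ is even. Thus $w_i$ is orthogonal to both $u_i$ and $u_i^\perp$. Hence $W=0$, and Proposition 1 gives rigidity for every $L$.

*Part (ii).* Now $\psi(t)=t^{q-1}$. For $L=1$, rigidity means that
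$$W\mapsto\sum_i(u_i^\top z)^{q-1}w_i^\top z$$
is injective as a map into forms of degree $q$. Its matrix has entries polynomial in $U$. If it is injective for some complex $U$, a maximal minor is a nonzero polynomial, so it is injective for almost every real $U$. Otherwise it is never injective.

The Alexander–Hirschowitz theorem (see Brambilla & Ottaviani, 2008) states that, for $q\ge3$ and general complex $U$, this map has rank
$$\min\Big\{d\,d_a,\ \tbinom{d+q-1}{q}\Big\},$$
except when $(q,d,d_a)$ is $(3,5,7)$, $(4,3,5)$, $(4,4,9)$ or $(4,5,14)$. In those cases the rank is smaller.

The first exception has odd $q$, and the third already violates the inequality in (5). For $q=2$, injectivity and (5) both fail, because $d\,d_a\ge d^2>\binom{d+1}2$. This proves the case $L=1$.

For $L\ge2$, rigidity means that the forms $(u_i^\top z)^{q-1}$ are linearly independent. Powers of linear forms span the space of forms of degree $q-1$, which has dimension $\binom{d+q-2}{q-1}$. An independent choice therefore exists exactly under (5). The same argument with minors finishes the proof. ∎

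### A.1 Proof of Lemma 1

First let $\mathcal A=B_p$ and $\alpha=\max\{2-q,1/2\}\in(0,1)$. For each row $i$, choose a row $j(i)$ linearly independent of it. By (2),
$$v^\top\nabla^2h(y)v\le(q-1)\sum_iv_i^2|y_i|^{q-2}\|y\|_q^{1-q}\le(q-1)\sum_iv_i^2|y_i|^{-\alpha}|y_{j(i)}|^{\alpha-1}.$$
For $\mathcal A\in\mathcal K$, choose two independent rows $i,j$. Homogeneity gives
$$v^\top\nabla^2h(y)v\le C\|v\|^2/\|y\|\le C\|v\|^2|y_iy_j|^{-1/2}.$$

Let $y=\Theta'x$, with $\Theta'$ in a small ball around $\Theta$. The chosen pairs of coordinates are uniformly nondegenerate Gaussians. All the exponents exceed $-1$, so the weights are uniformly bounded in $L^r$ for some $r>1$. Hölder's inequality gives
$$\mathbb E\big[(\Delta x)^\top\nabla^2h(\Theta'x)\Delta x\big]\le C\|\Delta\|^2.$$

Along a segment of matrices in this ball, $\Theta'x$ almost surely avoids zero, because a smooth one-parameter family of codimension-two subspaces is a null set. Thus $\nabla h(\Theta'x)$ is absolutely continuous along the segment. Integrating shows that the second differences of $\Phi$ are at most $C\|\Delta\|^2$. A convex function with this property has a $C$-Lipschitz gradient. ∎

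### A.2 Proof of Lemma 2

Let the true matrix be $\Theta'$. Put
$$E_k=\widehat\Theta_k-\Theta',\qquad M_k=\mathbb E\|E_k\|^2,\qquad\delta_k=2^{-k/2}k^{-1/4}.$$

*Design.* Since $Ld_x\ge2$, we have $\mathbb P(S_t>\tau)\ge e^{-\tau/2}$, so $\tau_k\ge k\log2$. In an exploring epoch, the basis actions and rotational symmetry give $\Sigma_k\succeq c\tau_k\eta_kI$. In any other epoch, $\Sigma_k=J_{\widehat\Theta_k}\succeq k\eta_kI$. Hence
$$\Sigma_k\succeq ck\eta_kI,\qquad2^{-k}\operatorname{tr}\Sigma_k^{-1}\le C\delta_k.\tag{8}$$

Write $\mathbb E_k$ for expectation given the earlier epochs. Choose $C_0\ge1$ such that $\mathbb E[S_t^2\mathbf 1\{S_t>C_0k\}]\le2^{-k}$ for all $k$. Since $Q_t\preceq CS_tI$, splitting at $C_0k$ gives
$$\mathbb E_k[S_tQ_t]\preceq Ck\Sigma_k,\qquad\mathbb E\big[\sqrt{S_t}\,\mathbf 1\{S_t>\tau_k\}\big]\le C\delta_k.\tag{9}$$

*Estimation.* The update can be written as
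$$E_{k+1}=2^{-k}\sum_t\Big[(I-\Sigma_k^{-1}Q_t)E_k+\frac1L\Sigma_k^{-1}\sum_j\varepsilon_{t,j}X_{t,j}\Big].$$
The summands are conditionally independent and centered, and their two parts are uncorrelated. Also
$$\|\Sigma_k^{-1}Q_tE_k\|^2\le CS_t\|E_k\|^2\operatorname{tr}(\Sigma_k^{-1}Q_t\Sigma_k^{-1}).$$
Together with (9), this yields
$$\mathbb E_k\|E_{k+1}\|^2\le2^{-k}\operatorname{tr}(\Sigma_k^{-1})\big(\sigma^2/L+Ck\|E_k\|^2\big).\tag{10}$$
By (8), $M_{k+1}\le C\delta_k(1+kM_k)$. Since $k\delta_k\to0$, the sequence $M_k$ is bounded. Substituting once shows that $kM_k$ is bounded. Substituting again gives $M_k\le C\delta_k$.

*Regret.* Optimality gives $\langle G_{\Theta'}-G_{\widehat\Theta_k},\widehat\Theta_k\rangle\le0$. By (6), the loss of the greedy rule therefore satisfies
$$\langle G_{\Theta'}-G_{\widehat\Theta_k},\Theta'\rangle\le\beta\|E_k\|^2.$$
An exploratory action costs at most $C\sqrt{S_t}$. The regret in epoch $k$ is thus at most
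$$\sqrt L\,\beta\,2^kM_k+C2^k\delta_k\,\mathbb P(\text{epoch }k\text{ is exploring}).\tag{11}$$
This is $O(2^{k/2}k^{-1/4})$. Summing over epochs proves the first claim.

*The rigid case.* Differentiability of $\Phi$ in direction $e_ie_1^\top$ forces all maximizers at $\Theta x$ to have the same $i$th coordinate almost surely. The maximizer is therefore almost surely unique. By dominated convergence, $J$ is continuous at $\Theta$.

Choose $\rho\le\rho_0$ so that $J\succeq\lambda I/2$ within distance $2\rho$ of $\Theta$, and let $\|\Theta'-\Theta\|\le\rho$. For large $k$, the event $\|E_k\|\le\rho$ implies that the epoch is not exploring and that $\operatorname{tr}\Sigma_k^{-1}\le2d_ad_x/\lambda$. Its complement has probability at most $M_k/\rho^2$. Thus (8) and (10) give
$$2^{k+1}M_{k+1}\le\frac{4\sigma^2d_ad_x}{L\lambda}+Ck\delta_k\,2^kM_k.$$
It follows that $2^kM_k\le4\sigma^2d_ad_x/(L\lambda)+O(k\delta_k)$. The second term in (11) is then $O(\delta_k)$. Both error terms are summable, which proves the second claim. ∎

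### A.3 Proof of Lemma 3

Fix a policy, and let $R$ be its largest regret over the neighborhood defining $\mathfrak R_T$. For $\Delta=WV^\top$, the matrix $\Theta_s=\Theta+s\Delta$ lies in this neighborhood when $|s|$ is small. Define
$$\varphi(s)=\Phi(\Theta_s),\qquad\ell_t(s)=\mathbb E_s\big[h(\Theta_sb_t)-a_t^\top\Theta_sb_t\big],\qquad N_t(s)=\mathbb E_s\sum_{u<t}\sum_j(a_u^\top\Delta x_{u,j})^2.$$

*A two-point inequality.* If $4\zeta^2N_t(s)\le\sigma^2$, then
$$\ell_t(s+\zeta)+\ell_t(s-\zeta)\ge\tfrac12\big[\varphi(s+\zeta)+\varphi(s-\zeta)-2\varphi(s)\big].\tag{12}$$
To see this, consider the history before round $t$. The Kullback–Leibler divergence from its law under $s$ to its law under $s\pm\zeta$ is $\zeta^2N_t(s)/(2\sigma^2)\le1/8$. By Pinsker's inequality, the laws under $s+\zeta$ and $s-\zeta$ are within total variation $1/2$.

Given the history, the mean of $a_tb_t^\top$ does not depend on the parameter. The two conditional losses are therefore nonnegative, and their sum is at least the bracket in (12). Integrating against the minimum of the two laws proves (12).

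Suppose now that $N_t(s)\le Bt$ for $|s|\le s_0$. Take $\zeta=\sigma/(2\sqrt{Bt})$, with $t$ large enough that $\zeta\le s_0/2$. The bracket in (12) equals $\int(\zeta-|u-s|)_+\,\varphi''(du)$, where $\varphi''$ is a nonnegative measure. Integrating over $|s|\le s_0$ gives
$$\int_{-2s_0}^{2s_0}\ell_t(s)\,ds\ge\frac{\sigma^2}{16Bt}\,\varphi''\big([-s_0/2,s_0/2]\big).\tag{13}$$

*The logarithmic bound.* The matrix $H=U^\top G_\Theta V$ has trace $\Phi(\Theta)>0$. Choose $i\ne j$ with $H_{ii}+H_{jj}>0$, and put $K=e_ie_j^\top-e_je_i^\top$ and $W=UK$.

The vector $(I+sK)z$ has the law of $z$ with coordinates $i,j$ multiplied by $\sqrt{1+s^2}$. The subgradient inequality gives
$$\varphi(\pm s)\ge\varphi(0)+\big(\sqrt{1+s^2}-1\big)(H_{ii}+H_{jj}).$$
Thus $\varphi''$ gives positive mass to every neighborhood of zero. Boundedness of $\mathcal A$ gives $N_t\le Bt$ for some $B$. Summing (13) proves $R\gtrsim\log T$.

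*Curvature.* Under the additional assumptions, take $W\ne0$ from Proposition 1. We claim that
$$\mathbb E\big[(Wz)^\top\nabla^2h(Uz)Wz\big]>0.\tag{14}$$
The kernel of $\nabla^2h(Uz)$ is almost surely $\mathbb RUz$. If (14) failed, $Wz$ would be a multiple of $Uz$ for every $z$. Since $U$ is injective, this forces $W=cU$. Then (4) gives $c\,\Phi(\Theta)=0$, a contradiction.

By Fatou's lemma, the second difference of $\varphi$ at zero is at least $c\zeta^2$ for small $\zeta$. Apply (12) at $s=0$ with $\zeta^2=c/(1+N_T(0))$, and sum over $t$:
$$R\ge\frac{cT}{1+N_T(0)}.\tag{15}$$

For $y\ne0$ and all $v$,
$$h(y+v)\le h(y)+\nabla h(y)^\top v+C\|v\|^2/\|y\|.$$
This follows from Taylor's theorem if $\|v\|\le\|y\|/2$, and from Lipschitz continuity otherwise. For $a\in\mathcal A$, the left side is at least $a^\top(y+v)$. Optimizing over $v$ gives
$$\|a-\nabla h(y)\|^2\le Cg/\|y\|,\qquad g:=h(y)-a^\top y.\tag{16}$$

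*The case $L=1$.* We have $\|\Delta x\|\le C\|\Theta x\|$. Equations (4) and (16) give $(a^\top\Delta x)^2\le Cg\|x\|$. Rounds with $S_t>C\log T$ contribute $O(1)$ in total to $N_T(0)$. Hence
$$N_T(0)\le C\big(1+R\sqrt{\log T}\big).$$
Substitution in (15) yields $R\gtrsim\sqrt T(\log T)^{-1/4}$.

*The case $L\ge2$.* Take $W=we_1^\top$ as in Proposition 1. By (16), for any $\kappa>0$,
$$(w^\top a_t)^2\le C\big(g_t/\kappa+\mathbf 1\{\|\Theta b_t\|\le\kappa\}\big),$$
where $g_t$ is the gap at $y=\Theta b_t$. The event has probability at most $C\kappa^2$, since $d\ge2$. The same truncation gives
$$N_T(0)\le C+C(R/\kappa+T\kappa^2)\log T.$$
If $R\le T^{1/3}$, take $\kappa=T^{-1/4}$. Then (15) gives $R\ge cT^{5/12}/\log T$, a contradiction for large $T$. ∎

## Appendix B Proof of Theorem 2

For $\mathcal A\in\mathcal K$, Lemmas 1–3 show that rigid matrices are easy and all others are hard.

*Part (i).* Let $\mathcal O\subset\mathcal K$ consist of the support functions for which
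$$\int_{S^1}\big(\nabla h(Uz)^\top Wz\big)^2dz>0$$
for all $U,W\in\mathbb R^{d_a\times2}$ with $U^\top U=I$ and $\|W\|=1$. These pairs form a compact set, so $\mathcal O$ is open.

A nonzero solution of (4), at any rank, restricts to a nonzero solution on some plane. A change of basis makes the restricted $U$ orthonormal. Thus $h\in\mathcal O$ makes every matrix of rank at least two rigid, for every $L$.

To prove density, approximate a given support function in $C^2$ by some $h_0\in\mathcal K$ that is analytic away from zero. Polynomial approximation on the sphere suffices. Choose $2d_a$ vectors, any $d_a$ of which are independent, and list each of them twice as $v_1,\dots,v_{4d_a}$. Choose distinct exponents $q_j\in(2,3)$, and set
$$h(y)=h_0(y)+\kappa\sum_j|v_j^\top y|^{q_j}\|y\|^{1-q_j}.$$
For small $\kappa>0$, this function lies in $\mathcal K$ and is $C^2$-close to $h_0$.

Suppose $\nabla h(Uz)^\top Wz=0$ on $\mathbb R^2\setminus\{0\}$. Write $f_j(z)=v_j^\top Uz$. The $j$th summand contributes
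$$\kappa\operatorname{sgn}(f_j)|f_j|^{q_j-1}\|Uz\|^{-1-q_j}P_j(z),$$
where $P_j$ is the cubic form
$$P_j(z)=q_j(v_j^\top Wz)\|Uz\|^2-(q_j-1)f_j(z)\,(Uz)^\top Wz.$$

Fix $j$ with $f_j\not\equiv0$, and choose a basis $z_0,z_1$ with $f_j(z_0)=0$. Along $z_0+tz_1$, for small $t>0$, the equation has the form
$$A_0(t)+\sum_kt^{q_k-1}A_k(t)=0.$$
The sum runs over the nonzero forms $f_k$ vanishing at $z_0$, and all coefficients $A_0,A_k$ are analytic at zero. The exponents, including zero, are distinct modulo one. Nonzero terms would have distinct orders of vanishing, so every coefficient vanishes identically.

By homogeneity, $P_j\equiv0$. The same holds for the other index $j'$ with $v_{j'}=v_j$. Subtracting $P_{j'}/(q_{j'}-1)$ from $P_j/(q_j-1)$ gives $W^\top v_j=0$.

At most $d_a-2$ of the original vectors lie in $\ker U^\top$. The others span $\mathbb R^{d_a}$, so $W=0$. Hence $h\in\mathcal O$.

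*Part (ii).* The linear symmetries of a convex body form a compact Lie group. This group is infinite exactly when $h(e^{tX}y)=h(y)$ for all $t,y$ and some $X\ne0$. Equivalently, $\nabla h(y)^\top Xy=0$ for all $y\ne0$.

Given such an $X$, the matrix $W=XU$ solves (4) and is nonzero unless $XU=0$. If $XU=0$, differentiate $e^{tX^\top}\nabla h(e^{tX}y)=\nabla h(y)$ in $t$ at $y=Uz$. This gives $X^\top\nabla h(Uz)=0$, so the optimal actions lie in a proper subspace. In both cases $\Theta$ is not rigid.

Conversely, a hard matrix of rank $d_a$ gives a nonzero solution of (4) with $U$ invertible. Take $X=WU^{-1}$.

*Part (iii).* An ellipsoid with center $c$ has $h(y)=c^\top y+\sqrt{y^\top My}$ for some $M\succ0$. Its optimal actions for $y$ in a nonzero subspace $F$ span $\mathbb Rc+MF$. If $c=0$, this span is proper whenever $F$ is proper. If $c\ne0$, it is all of $\mathbb R^{d_a}$ for some hyperplane $F$.

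By Proposition 1, it remains to show that hardness at every matrix of rank $d_a-1$ forces an ellipsoid. Such hardness places each set $\nabla h(\nu^\perp\setminus\{0\})$ in a hyperplane. This set is the *shadow boundary* in direction $\nu$: the points of $\mathcal A$ on supporting hyperplanes parallel to $\nu$.

Blaschke's theorem states that a convex body in dimension at least three is an ellipsoid if each of its shadow boundaries lies in a hyperplane (Blaschke, 1916; Martini et al., 2019, Chapter 2). This completes the proof. ∎

## Appendix C Proof of Theorem 3

*Part (i).* Constants in this part depend only on $\mathcal I$ and $\mu$. Let $\theta_i$ and $\Delta_i$ be the rows of $\Theta$ and $\Delta$, and put
$$f(x)=\sum_i\psi(\theta_i^\top x)\,\Delta_i^\top x.$$
Choose an even $m\ge\max\{q,4\}$ with $2d_am\mu^{m-2}\le1$ and $m\le C\log d_a$. Let $P$ be the projection of $f$ onto the Hermite polynomials of degree $m$.

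For a standard normal $Z$, set $c_m=\mathbb E[|Z|^q\mathrm{He}_m(Z)]$. Integration by parts gives $c_{m+2}=(q-m)c_m$. Successive values of $c_m^2/m!$ therefore have ratio
$$\frac{(m-q)^2}{(m+1)(m+2)}=1-\frac{2q+3}m+O(m^{-2}).$$
At most one factor $|q-2j|$ is below one, and every factor is at least $\epsilon$. Hence
$$c_m^2/m!\ge c\,\epsilon^2m^{-q-3/2}.$$

The degree-$m$ Hermite coefficient tensor of $|\theta^\top x|^q$ is $c_m\|\theta\|^{q-m}\theta^{\otimes m}$. Differentiating in $\theta$ shows that the tensor of $f$ is $(c_m/q)\sum_iY_i$, where
$$Y_i=m\operatorname{Sym}(\theta_i^{\otimes(m-1)}\otimes v_i),\qquad v_i=\Delta_i+(q/m-1)(\theta_i^\top\Delta_i)\theta_i.$$
We have $\|v_i\|\ge(q/m)\|\Delta_i\|$ and
$$\langle Y_i,Y_j\rangle=m(\theta_i^\top\theta_j)^{m-1}v_i^\top v_j+m(m-1)(\theta_i^\top\theta_j)^{m-2}(v_i^\top\theta_j)(v_j^\top\theta_i).$$
Thus $\|Y_i\|^2\ge m\|v_i\|^2$, while each cross term has absolute value at most $m^2\mu^{m-2}\|v_i\|\|v_j\|$. Our choice of $m$ gives $\|\sum_iY_i\|^2\ge\frac m2\sum_i\|v_i\|^2$. Consequently,
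$$\mathbb EP^2=\frac{c_m^2}{q^2m!}\Big\|\sum_iY_i\Big\|^2\ge c\,\epsilon^2m^{-q-5/2}\|\Delta\|^2.\tag{17}$$

Gaussian hypercontractivity (Nelson, 1973) states that $\|P\|_{L^r}\le(r-1)^{m/2}\|P\|_{L^2}$ for $r\ge2$. Take $r=2+2/m$, and put $D=\|\Theta x\|_q^{2q-2}$. Minkowski's inequality and Gaussian moments give $\|D\|_{L^{m+1}}\le Cd_a^{2/p}m^{q-1}$. By Hölder's inequality,
$$\mathbb E[P^2D]\le Cd_a^{2/p}m^{q-1}\,\mathbb EP^2.$$

For $L=1$, we have $J_\Theta(\Delta)=\mathbb E[f^2/D]$, so
$$(\mathbb EP^2)^2=(\mathbb EfP)^2\le J_\Theta(\Delta)\,\mathbb E[P^2D].$$
Together with (17), this proves the eigenvalue bound for $L=1$.

The action $a_\Theta(x)$ is independent of $\|x\|$. Averaging the bound over $\Delta=we_j^\top$, $j\le d_x$, gives the same eigenvalue bound for $\mathbb E[a_\Theta a_\Theta^\top]$. Equation (3) extends it to every $L$.

The proof of Lemma 1 gives $\beta_0$ and $\rho_0$ depending only on $\mathcal I$ and $\mu$. Thus $\beta\le C\max\{1,d_a^{1/2-1/p}\}$, and $\beta d_a^{1+2/p}\le Cd_a^3$. Lemma 2 gives the regret bound.

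*Part (ii).* Write $h_q=\|\cdot\|_q$ and $\epsilon=|q-q_0|$. Take $\Delta=WV^\top$, where $W\ne0$ solves (4) at $q_0$, and use the notation of A.3. Unsubscripted constants do not depend on $q$ or $\rho$.

By (2), $\nabla h_q(y)$ is Lipschitz in $q$ near $q_0$, uniformly in $y\ne0$. It is also continuous in the direction of $y$. For sufficiently small $s_0=s_0(q,\rho)$, we therefore have
$$|\nabla h_q(\Theta_sx)^\top\Delta x|\le C\epsilon\|x\|\qquad(|s|\le s_0).$$
Compactness and uniqueness of the maximizer give a weaker form of (16):
$$\|a-\nabla h_q(y)\|^2\le\epsilon^2+C_q\,g/\|y\|.$$
Truncating as in A.3 yields
$$N_t(s)\le C\epsilon^2t+C_q\big(1+R\sqrt{\log T}\big).$$
We may assume $R\le T^{1/4}$. For large $T$, it follows that $N_t(s)\le C\epsilon^2t$ whenever $\sqrt T\le t\le T$.

The measure $\varphi''$ has density $\mathbb E[(\Delta x)^\top\nabla^2h_q(\Theta_sx)\Delta x]$. By Fatou's lemma and (14), this density is at least $c>0$ for $(q,s)$ near $(q_0,0)$. Sum (13) over $\sqrt T\le t\le T$, with $B=C\epsilon^2$, and divide by $4s_0$. This gives $R\ge c'\epsilon^{-2}\log T$. ∎

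## Appendix D Proof of Proposition 2

Let $\alpha_i$ and $\gamma_i$ be the rows of $U$ corresponding to $\xi_i$ and $\xi_i^2$. For almost every $U$, each such pair is linearly independent. Then $\Phi$ is a sum of integrals of Lipschitz functions against nondegenerate bivariate Gaussian densities, so it is smooth near $\Theta$. By Lemmas 2 and 3, it suffices to show that (4) forces $W=0$.

The slopes of the $i$th quadratic at its two endpoints are
$$y_i=(\alpha_i+2l_i\gamma_i)^\top z,\qquad y_i'=(\alpha_i+2m_i\gamma_i)^\top z.$$
If $y_i>0>y_i'$, its maximizer is
$$\bar\xi_i(z)=l_i+(m_i-l_i)\frac{y_i}{y_i-y_i'}.$$
Otherwise the maximizer is $m_i$ or $l_i$, according as $y_i+y_i'$ is positive or negative. The optimal value $\xi_i^*(z)$ is therefore analytic away from the hyperplanes $y_i=0$, $y_i'=0$ and $y_i+y_i'=0$. Since $d\ge2$, these $3K$ hyperplanes are distinct for almost every $U$.

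Equation (4) reads
$$w_0^\top z+\sum_i\big[\xi_i^*(z)\,w_i^\top z+\xi_i^*(z)^2\,\tilde w_i^\top z\big]=0.$$
Choose a point with $y_i=0>y_i'$ that lies on none of the other hyperplanes. All other terms are analytic nearby. The two analytic expressions for term $i$, using $\bar\xi_i$ and $l_i$, must therefore agree identically. Dividing their difference by $\bar\xi_i-l_i$ gives the identity of rational functions
$$w_i^\top z+(\bar\xi_i+l_i)\,\tilde w_i^\top z=0.$$
A point with $y_i>0=y_i'$ gives the same identity with $m_i$ in place of $l_i$. Subtraction yields $\tilde w_i=0$, and then $w_i=0$. This holds for every $i$, so $w_0=0$ as well. ∎
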